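# The Width Exponent of Self-Tuning Layers for Smooth Convex Losses and Many $L_2$ Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-tuning layer represents the optimal weights for hyperparameters $\lambda$ as a combination of $q$ stored vectors, with coefficients that depend on $\lambda$. Wenzel et al. (2020) proposed more compact layers of this kind and supported them with a bound that contains an unquantified approximation error. We determine how far this compression can go for nonnegative, convex, $L$-smooth losses with $m$ groupwise $L_2$ penalties, drawn independently and log-uniformly from $[1,\kappa]$. To keep the expected training objective within a fixed factor $\rho>1$ of optimal, the worst-case width $q$ must grow polynomially as $m\to\infty$, and the optimal exponent is
$$(1+o(1))\,\frac{\log\kappa\,\log L}{4\log\rho}\qquad(\kappa\to\infty,\ L\ge\kappa).$$
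An explicit, data-independent embedding attains this exponent. The lower bound holds for learned embeddings, and for the number of bits per weight of any nonlinear hypernetwork. For scalar linear prediction with the one-sided squared loss, $\rho=2$ and $L\ge\kappa^3$, we prove a lower bound on the width with an exponent of the same order.

## 1 Introduction

Self-tuning networks [2] and the hyper-batch ensembles built from them [1] train one model for a whole distribution of hyperparameters. They do so by approximating the *best response*, the map from hyperparameters to optimal weights. The layers used in [1] double the memory of the network, and the first direction for future work listed there is to make them more compact.

The theoretical support for that direction is Proposition E.3 of [1]. For a smooth convex loss, it bounds the error of a trained parametrization $Ue(\lambda)$ by the error $\Delta_{\rm app}$ of its best fit to the best response, multiplied by a smoothness constant. It does not say how large the embedding $e$ must be. In this paper we answer that question for the main kind of hyperparameter used in [1]: one log-uniform $L_2$ penalty for each group of weights.

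First, we show that a close fit to the best response is unnecessary. Averaging the best response over perturbed penalties costs little in the objective, by convexity, and makes it much easier to represent. The smoothness constant then enters the exponent of the width only through its logarithm.

Second, we construct losses on which this strategy is optimal, including the leading constant of the exponent.

### 1.1 Related work

**Learning the best response.** Hypernetworks for tuning were developed in [2, 3], and a related method handles loss weights [4]. The closest guarantees to ours are Proposition E.3 of [1] and the work of Dong, Grigas and Gupta [5]. Both reduce the error of the trained map to the expressiveness of a basis. In [5], that expressiveness is bounded for one hyperparameter and a differentiable or analytic path. We know of no earlier matching bounds for general smooth convex losses as the number of penalties grows.

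**Storing solutions.** Portfolios for weighted objectives [6] and nearest-neighbor warm starts [7] need a number of stored solutions that is exponential in the number of parameters. Those results require accuracy at every parameter value. We allow linear combinations and, like [1], measure the expected objective.

**Polynomial approximation.** For quadratic objectives, Neumann series give polynomial approximations of the solution map [8, 9]. A general smooth convex loss has no such expansion. One can still approximate its best response in mean square by the standard device of truncating an orthogonal expansion [10], and then apply smoothness. Corollary 4.5 shows that this route gives an exponent polynomial in $L$.

**Borrowed tools.** Our upper bound uses noise smoothing and the Hoeffding decomposition [10]. The noise is one step of the Pareto process of Yeh, Arnold and Robertson [11]. The main lower bound uses the convex hull of tensor powers of a sphere [12] and concentration on the rotation group [13]. Without the tensor part, our example resembles a test problem in [14, Section 5.3]. Section 6 uses the parity inequalities familiar from linear-programming decoding [15].

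### 1.2 Contributions

All results concern the convex setting of Section 2.

**(a) An explicit embedding.** Proposition 3.2 bounds the objective attained by products of bin indicators. It is non-asymptotic and contains no unknown approximation error.

**(b) A matching lower bound.** Proposition 4.4 applies to every embedding, and to every hypernetwork described by finitely many bits. Together with (a), it identifies the exponent of $m$ to leading order for large $\kappa$ and $L\ge\kappa$ (Theorem 5.1).

**(c) A scalar example.** The losses in (b) are general smooth convex functions, whereas [1] states its analysis for scalar linear predictors. Proposition 6.1 shows that the order $\log\kappa\log L$ is also necessary in that class, for $\rho=2$, large $\kappa$ and $L\ge\kappa^3$.

## 2 Background

### 2.1 Problem statement

The weights $w=(w_1,\dots,w_m)\in\mathbb R^k$ are divided into $m$ groups of arbitrary sizes. Define
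$$f_\lambda(w)=g(w)+\frac12\sum_{j=1}^m\lambda_j\|w_j\|^2,\qquad w^\star(\lambda)=\arg\min_w f_\lambda(w).$$
For a measurable map $v$ from penalties to weights, the self-tuning objective is $F(v)=\mathbb E f_\lambda(v(\lambda))$. Its minimum is $F^\star=F(w^\star)$. We call $v$ **$\rho$-accurate** if $F(v)\le\rho F^\star$.

The map has **width $q$** if $v(\lambda)=Ue(\lambda)$ for some $U\in\mathbb R^{k\times q}$ and measurable $e$. Equivalently, its values lie in a subspace of dimension at most $q$. Storing $U$ takes $q$ times the memory of one model. Both $U$ and $e$ may depend on $g$.

### 2.2 Assumptions

- **(A1)** The loss $g$ is nonnegative and convex, with an $L$-Lipschitz gradient.
- **(A2)** The $\lambda_j$ are independent and log-uniform on $[1,\kappa]$.

Dividing the objective by the smallest penalty brings any common range to this form. We write $T=\log\kappa$.

### 2.3 Direct consequences

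Since $g\ge0$ and $\lambda_j\ge1$,
$$\|w\|^2\le2f_\lambda(w).\tag{1}$$
The function $f_\lambda$ is nonnegative and $(L+\kappa)$-smooth, so $\|\nabla f_\lambda\|^2\le2(L+\kappa)f_\lambda$. Substituting this into the quadratic upper bound gives
$$\sqrt{f_\lambda(w+\Delta)}\le\sqrt{f_\lambda(w)}+\sqrt{(L+\kappa)/2}\,\|\Delta\|.\tag{2}$$
Expanding at the minimizer, with $\Delta=v-w^\star$, gives
$$\frac12\mathbb E\sum_j\lambda_j\|\Delta_j\|^2\ \le\ F(v)-F^\star\ \le\ \frac12\mathbb E\sum_j(L+\lambda_j)\|\Delta_j\|^2.\tag{3}$$
This is the groupwise form of the comparison behind Proposition E.3 of [1].

## 3 A compact embedding

### 3.1 Preliminary lemma

We will use weights trained at penalties $\lambda'$ when the actual penalties are $\lambda$. This is costly only if some $\lambda_j$ is much larger than $\lambda'_j$. We therefore want a weakly correlated pair whose difference is bounded on one side.

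**Lemma 3.1.** *Let $0<r<1$ and $\beta=(1-r)/(1+r)$. There are uniform random variables $S,S'$ on $[0,1]$ with $S\le S'+r$ such that, for every square-integrable $\psi$,*
$$\operatorname{Var}\mathbb E[\psi(S')\mid S]\le\beta^2\operatorname{Var}\psi(S').$$

*Proof.* Put $a=\beta^{-2}$. Following [11], take independent $X\in(0,\infty)$ and $\xi\in(0,\infty]$ with
$$\Pr(X>t)=\frac1{1+t},\qquad\Pr(\xi>t)=\frac{1+t}{1+at}.$$
Their minimum $M$ satisfies $\Pr(M>t)=1/(1+at)$. Hence $S'=X/(1+X)$ and $S=aM/(1+aM)$ are uniform. Since $M\le X$,
$$S-S'\le\max_{t>0}\Big(\frac{at}{1+at}-\frac t{1+t}\Big)=\frac{\sqrt a-1}{\sqrt a+1}=r.$$

For $s\le t$, the indicators $1_{M>s}$ and $1_{M>t}$ have covariance $as/((1+as)(1+at))$. We have $\mathbb E[1_{M>t}\mid X]=\frac{1+t}{1+at}1_{X>t}$, so their conditional expectations have covariance $s/((1+as)(1+at))$. This is smaller by exactly the factor $a$.

The centered indicators span a dense subspace of the mean-zero functions of $S$. Conditioning on $S'$ therefore has norm $\beta$ on those functions. Its adjoint, conditioning on $S$, has the same norm. ∎

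### 3.2 Main proposition

Divide the range of each $\log\lambda_j$ into $N$ equal bins, and let $I_j\in\{1,\dots,N\}$ be the bin index. Let $e_{N,d}(\lambda)$ list all products of at most $d$ indicators $1_{I_j=i}$, with $i\ge2$ and distinct $j$, including the empty product. It has at most $(mN)^d$ entries.

**Proposition 3.2.** *Assume (A1) and (A2). For all integers $N\ge1$, $d\ge0$ and all $r\in(0,1)$, there is a matrix $U$ with*
$$F(Ue_{N,d})\le\left[\kappa^{(r+1/N)/2}+\sqrt{L+\kappa}\,\Big(\frac{1-r}{1+r}\Big)^{d+1}\right]^2F^\star.\tag{4}$$

*Proof.* Take $m$ independent pairs $(S_j,S'_j)$ from Lemma 3.1, and set $\lambda_j=\kappa^{S_j}$ and $\lambda'_j=\kappa^{S'_j}$. Both vectors satisfy (A2). Define
$$\bar v=\mathbb E[w^\star(\lambda')\mid I],\qquad I=(I_1,\dots,I_m).$$

*Cost of averaging.* The upper bin endpoint $\lambda_j^+=\kappa^{I_j/N}$ satisfies $\lambda_j\le\lambda_j^+\le\kappa^{r+1/N}\lambda_j'$. By Jensen's inequality and $g\ge0$,
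$$f_\lambda(\bar v)\le f_{\lambda^+}(\bar v)\le\mathbb E[f_{\lambda^+}(w^\star(\lambda'))\mid I]\le\kappa^{r+1/N}\,\mathbb E[f_{\lambda'}(w^\star(\lambda'))\mid I].$$
Thus $F(\bar v)\le\kappa^{r+1/N}F^\star$.

*Cost of truncation.* Write the Hoeffding decomposition $w^\star(\lambda')=\sum_{A\subseteq[m]}w_A$. The term $w_A$ depends only on $(S'_j)_{j\in A}$ and has mean zero in each of these variables. The terms $\bar v_A=\mathbb E[w_A\mid I]$ have the same properties with respect to $(I_j)_{j\in A}$, so they are orthogonal.

The map $w_A\mapsto\bar v_A$ is a tensor product of $|A|$ operators, each of norm at most $\beta$ by Lemma 3.1. For $v=\sum_{|A|\le d}\bar v_A$, we obtain from (1)
$$\mathbb E\|v-\bar v\|^2\le\beta^{2(d+1)}\,\mathbb E\|w^\star\|^2\le2\beta^{2(d+1)}F^\star.$$
The map $v$ has the form $Ue_{N,d}$. Inequality (2) and Minkowski's inequality give (4). ∎

Let $\rho$ be the factor in (4). If training minimizes $F(Ue_{N,d})$ to expected tolerance $\varepsilon_t$, as assumed in [1], then (3) gives
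$$\mathbb E\sum_j\lambda_j\|\Delta_j\|^2\le2(\rho-1)F^\star+2\varepsilon_t.$$

## 4 Losses that resist compression

The loss we construct ties a vector $u$ to its tensor power $u^{\otimes d}$. Keeping the penalty small forces $u$ to correlate with a vector determined by $\lambda$. For even $d$, convexity passes this correlation to the tensor, which must then move in $\Omega(m^d)$ directions.

### 4.1 Construction

Fix $\rho\ge1$ and $\delta>0$ such that $R:=\rho(1+\delta)^2<\kappa$. Set $\theta=\sqrt{\kappa/R}$ and $\theta'=R\theta$. For a scalar log-uniform $\lambda$, define
$$y(\lambda)=\frac\theta{\theta+\lambda},\qquad\tilde y(\lambda)=\frac\lambda{\theta'+\lambda},$$
and
$$p=\mathbb Ey,\quad h=\mathbb E[y(1-y)],\quad\sigma^2=\operatorname{Var}y=p(1-p)-h,\quad\gamma=\frac{p^2-h}{\sigma^2},\quad\eta^2=\frac{\delta\theta h}{T+1}.$$

The harmonic mean $H_n$ of $\lambda_1,\dots,\lambda_n$ is bounded and converges to $T/(1-e^{-T})<T+1$. Fix $n=n(\kappa)$ with $\mathbb EH_n\le T+1$.

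Let $d\ge2$ be even, $m>n$ and $D=m^d$. Let $\mathbf o=(1,\dots,1)/\sqrt m\in\mathbb R^m$. For a rotation $Q\in SO(D)$, define the compact convex set
$$K_Q=\operatorname{conv}\big\{(p\mathbf o+\sigma u,\ \eta Qu^{\otimes d}):\ u\perp\mathbf o,\ \|u\|=1\big\}\subset\mathbb R^m\times\mathbb R^D.$$
Group $j$ contains a scalar weight $x_j$. Each group $j\le n$ also contains a vector $z_j\in\mathbb R^D$, so $k=m+nD$. The loss is
$$g_Q(w)=\frac L2\operatorname{dist}\big((x,z),K_Q\big)^2,\qquad z=\frac1{\sqrt n}\sum_{j\le n}z_j.$$
The linear map $w\mapsto(x,z)$ has norm one, so $g_Q$ satisfies (A1).

### 4.2 Preliminary lemmas

**Lemma 4.1.** *The variables $y$ and $\tilde y$ have the same law, and*
$$\mathbb E[\lambda y^2]=\theta h,\qquad\mathbb E[\tilde y^2/\lambda]=\frac h{\theta'},\qquad h=\frac1T\Big(\frac\theta{\theta+1}-\frac\theta{\theta+\kappa}\Big).$$
*Write $R=\kappa^s$ and $\omega=4/((1-s)T)$. If $s+\omega<1$, then*
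$$\gamma\ge\exp(-2\operatorname{artanh}\bar s),\qquad\bar s=\frac{s}{1-\omega}.$$

*Proof.* The substitution $\lambda\mapsto\kappa/\lambda$ preserves the law of $\lambda$, and $\tilde y(\kappa/\lambda)=y(\lambda)$ because $\theta\theta'=\kappa$. The three formulas follow from
$$\lambda y^2=\theta y(1-y),\qquad\tilde y^2/\lambda=\tilde y(1-\tilde y)/\theta',\qquad\frac{dy}{d\log\lambda}=-y(1-y).$$
Since $y+\tilde y\le1$, we have $p\le1/2$. Since $\theta^2\le\kappa$,
$$p=\frac1T\log\frac{\kappa(\theta+1)}{\theta+\kappa}\ge\frac{\log\theta}T=\frac{1-s}2.$$
Hence $0\le1-2p\le s$, and $2h/p\le\omega$ because $h\le1/T$. Finally, $\gamma=(1-t)/(1+t)$ with $t=(1-2p)/(1-2h/p)\le\bar s$. ∎

The next lemma is a standard second-moment argument.

**Lemma 4.2.** *Let $z,\Psi$ be square-integrable random vectors of equal dimension with $\mathbb E\Psi\Psi^\top\preceq\epsilon I$. Then $\|\mathbb Ez\Psi^\top\|_F^2\le\epsilon\,\mathbb E\|z\|^2$. If $z$ lies in a fixed subspace of dimension $q$, then $(\mathbb E\langle z,\Psi\rangle)^2\le q\epsilon\,\mathbb E\|z\|^2$.*

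*Proof.* For each unit vector $u$, Cauchy–Schwarz gives $(\mathbb Ez_i\langle\Psi,u\rangle)^2\le\epsilon\,\mathbb Ez_i^2$. Maximize over $u$ and sum over $i$. For the second claim, $B=\mathbb Ez\Psi^\top$ has rank at most $q$, so $(\operatorname{tr}B)^2\le q\|B\|_F^2$. ∎

We apply it to the following test vector. Set
$$Y_j=\frac{y(\lambda_j)}{\sqrt m},\qquad\tilde Y_j=\frac{\tilde y(\lambda_j)}{\sqrt m},\qquad b=\frac{p\mathbf o-\tilde Y}\sigma.$$
The coordinates of $b$ are independent and centered, have variance $1/m$, and are bounded by $1/(\sigma\sqrt m)$. Let $\Psi$ be $b^{\otimes d}$ with every entry that has a repeated index set to zero. Two entries of $\Psi$ are uncorrelated unless their indices are permutations of each other. Therefore
$$\mathbb E\|\Psi\|^2\le1,\qquad\mathbb E\Psi\Psi^\top\preceq\frac{d!}DI,\qquad\|\Psi-b^{\otimes d}\|^2\le\frac{d^2}{m\sigma^{2d}}.\tag{5}$$

In the rest of this section, $o(1)$ refers to $m\to\infty$ with $\kappa,L,\rho,\delta,d$ fixed. It is uniform in $Q$ and $v$.

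**Lemma 4.3.** *Suppose that $\gamma>0$ and $L\ge\theta'/(\delta h)$. For the loss $g_Q$, we have $2F^\star\le(1+\delta)\theta h+o(1)$. For large $m$, the vector $z=z(\lambda)$ of every $\rho$-accurate map $v$ satisfies*
$$\mathbb E\|z\|^2\le R\theta h,\qquad\mathbb E\langle z,Q\Psi\rangle\ge\Gamma-o(1),\qquad\text{where }\ \Gamma=\eta\gamma^d-\sqrt{R\theta h/L}.$$

*Proof.* *The optimal value.* The vector $a=(Y-p\mathbf o)/\sigma$ is bounded. By the law of large numbers, $\|a\|\to1$ and $\langle a,\mathbf o\rangle\to0$ in probability. Its normalized projection $u$ onto $\mathbf o^\perp$ thus satisfies $\mathbb E\|u-a\|^2\to0$. Choose
$$x=p\mathbf o+\sigma u,\qquad z_j=\frac{H_n}{\sqrt n\,\lambda_j}\,\eta Qu^{\otimes d}.$$
Then $z=\eta Qu^{\otimes d}$, so the loss is zero. Since $x-Y=\sigma(u-a)$, we have $\mathbb E\sum_j\lambda_jx_j^2\to\theta h$. Also $\mathbb E\sum_{j\le n}\lambda_j\|z_j\|^2=\eta^2\,\mathbb EH_n\le\delta\theta h$. This proves the bound on $F^\star$. For a $\rho$-accurate $v$ and large $m$, it follows that
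$$2F(v)\le\frac{\theta'h}{1+\delta}+o(1)\le R\theta h.\tag{6}$$
Together with (1), this bounds $\mathbb E\|z\|^2$.

*Correlation of degree one.* Now let $(x,z)$ come from $v(\lambda)$, and let $(\bar x,\bar z)$ be its projection onto $K_Q$. Then
$$2f_\lambda(v(\lambda))\ge\sum_j\lambda_jx_j^2+L\|x-\bar x\|^2+L\|z-\bar z\|^2.\tag{7}$$
Write $\bar x=x+(\bar x-x)$ and apply Cauchy–Schwarz with (7). Lemma 4.1 and $\|\tilde Y\|\le1$ give
$$\mathbb E\langle\bar x,\tilde Y\rangle\le\sqrt{2F(v)}\,\sqrt{h/\theta'+1/L}\le h+o(1).$$
The last step uses (6) and $1/L\le\delta h/\theta'$. The vector $\bar u=(\bar x-p\mathbf o)/\sigma$ is orthogonal to $\mathbf o$, and $\mathbb E\langle\mathbf o,\tilde Y\rangle=p$. Hence
$$\mathbb E\langle\bar u,b\rangle=\frac{p^2-\mathbb E\langle\bar x,\tilde Y\rangle}{\sigma^2}\ge\gamma-o(1).$$

*Correlation of degree $d$.* For each $\lambda$, there is a probability measure $\mu$ on unit vectors with $\bar u=\int u\,d\mu$ and $\bar z=\eta Q\int u^{\otimes d}d\mu$. Because $d$ is even,
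$$\langle\bar z,Qb^{\otimes d}\rangle=\eta\int\langle u,b\rangle^d\,d\mu\ge\eta\langle\bar u,b\rangle^d.$$
Take expectations and apply Jensen's inequality again. Using $\|\bar z\|\le\eta$ and (5), we get $\mathbb E\langle\bar z,Q\Psi\rangle\ge\eta\gamma^d-o(1)$. By (5), (6) and (7), replacing $\bar z$ with $z$ changes this expectation by at most $\sqrt{R\theta h/L}$. ∎

### 4.3 Main proposition

**Proposition 4.4.** *Suppose that $d\ge2$ is even and*
$$\gamma>0,\qquad L\ge\frac{\theta'}{\delta h},\qquad\gamma^{2d}>\frac{R(T+1)}{\delta L}.\tag{8}$$
*There is $c_1>0$, independent of $m$, such that the following hold for all large $m$.*

1. *For each $Q$, every $\rho$-accurate map for $g_Q$ has width at least $c_1m^d$. This remains true if each group has its own embedding of that width.*
2. *Any set of maps that contains a $\rho$-accurate map for every $g_Q$ has at least $\exp(c_1m^{2d})$ elements.*

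*Proof.* The last condition in (8) says that $\Gamma>0$. For large $m$, every $\rho$-accurate map thus has $\mathbb E\langle z,Q\Psi\rangle\ge\Gamma/2$.

If each group has width $q$, then $z$ lies in a subspace of dimension at most $nq$. Lemma 4.2 and (5) give $\Gamma^2/4\le nq\,d!\,R\theta h/D$. This proves part 1.

For part 2 we use concentration of Haar measure [13, Chapter 5]. There is an absolute constant $c_0>0$ such that, for $D\ge3$ and every $\Phi:SO(D)\to\mathbb R$ that is $\ell$-Lipschitz in the Frobenius norm,
$$\Pr(\Phi\ge\mathbb E\Phi+t)\le\exp(-c_0Dt^2/\ell^2)\qquad(t>0).$$
Fix a map $v$. We may assume $\mathbb E\|z\|^2\le R\theta h$, since otherwise $v$ is $\rho$-accurate for no $Q$. With $B=\mathbb Ez\Psi^\top$, consider
$$\Phi(Q)=\mathbb E\langle z,Q\Psi\rangle=\operatorname{tr}(Q^\top B).$$
This function has Haar mean zero. By Lemma 4.2, its squared Lipschitz constant is at most $d!\,R\theta h/D$. So $v$ is $\rho$-accurate only on a set of rotations of measure at most
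$$\exp\Big(-\frac{c_0\Gamma^2D^2}{4\,d!\,R\theta h}\Big).$$
These sets must cover $SO(D)$, which proves part 2. ∎

Part 1 covers the low-rank layers suggested in [1], since a fixed matrix plus $q$ modulated rank-one terms has width $q+1$. Part 2 makes no assumption on the architecture. Since $k=\Theta(m^d)$, any hypernetwork needs $\Omega(m^d)$ bits per weight on some of these problems.

The same losses show how much is lost by using the upper bound in (3).

**Corollary 4.5.** *Let $\kappa$ be sufficiently large and $L\ge\kappa$. For all large $m$, there is a loss satisfying (A1) for which every map $v$ of width at most $m^{L/(40\sqrt\kappa)}$ has*
$$\frac L2\,\mathbb E\|v-w^\star\|^2\ge\frac{\sqrt\kappa}{10}F^\star.$$

*Proof.* Take $\rho=1$, $Q=I$ and $\delta=4T\sqrt\kappa/L$. For large $\kappa$ we have $\delta<1$, $R\le4$ and $h\ge1/(2T)$. Hence $L\ge\theta'/(\delta h)$. Also $s\le8\sqrt\kappa/L$, so Lemma 4.1 gives $\gamma\ge\exp(-20\sqrt\kappa/L)$.

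Let $d$ be the largest even integer at most $L/(30\sqrt\kappa)$. Then $d>L/(40\sqrt\kappa)$ and $\gamma^d\ge1/2$. Since $\eta^2\ge2\sqrt\kappa\,\theta h/L$, we get $\Gamma\ge\frac12\kappa^{1/4}\sqrt{\theta h/L}$ for large $\kappa$.

Apply Lemma 4.3 to $w^\star$, whose $z$-part we call $z^\star$. Let $\Pi$ project onto the span of the $z$-parts of $v$. Its rank is $o(m^d)$, so $\mathbb E\langle\Pi z^\star,\Psi\rangle=o(1)$ by Lemma 4.2. Therefore
$$\mathbb E\|v-w^\star\|^2\ge\mathbb E\|(I-\Pi)z^\star\|^2\ge\Gamma^2-o(1).$$
The claim follows because $F^\star\le\theta h$ for large $m$. ∎

Certifying $2$-accuracy through (3) therefore requires an exponent of order at least $L/\sqrt\kappa\ge\sqrt L$, whatever the embedding. The next section shows that the true exponent is $O(\log^2L)$.

## 5 The optimal exponent

Let $q_m(\kappa,L,\rho)$ be the least $q$ such that every problem with $m$ groups satisfying (A1) and (A2) has a $\rho$-accurate map of width $q$.

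**Theorem 5.1.** *Fix $c\in(0,1)$. As $\kappa\to\infty$, uniformly over $L\ge\kappa$ and $1+c\le\rho\le\kappa^{1-c}$, both*
$$\liminf_{m\to\infty}\frac{\log q_m}{\log m}\quad\text{and}\quad\limsup_{m\to\infty}\frac{\log q_m}{\log m}$$
*equal*
$$(1+o(1))\,\frac{\log(L/\rho)}{4\operatorname{artanh}(\log\rho/\log\kappa)}.\tag{9}$$
*For fixed $\rho>1$, this is $(1+o(1))\log\kappa\log L/(4\log\rho)$.*

*Proof.* Put $r=\log\rho/T$, so that $\log(1+c)/T\le r\le1-c$. Since $\log(L/\rho)\ge cT$, the expression (9) tends to infinity, and terms of size $O(\log T)$ in its numerator are negligible. Multiplying $r$ by $1+O(1/T)$ multiplies $\operatorname{artanh}r$ by $1+o(1)$.

*Upper bound.* Apply Proposition 3.2 with parameters
$$r'=r(1-2/T),\qquad N=\lceil T/r\rceil,\qquad d=\left\lfloor\frac{\log(32L/(\rho r^2))}{4\operatorname{artanh}r'}\right\rfloor.$$
The first term in the bracket of (4) is at most $\sqrt\rho\,e^{-r/2}\le\sqrt\rho\,(1-r/4)$. The second is at most $\sqrt\rho\,r/4$. Hence $q_m\le(mN)^d$ for every $m$, and $d$ has the form (9).

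*Lower bound.* Choose $1+\delta=e^{r/2}$. Then $R=\rho e^r$, $s=r(1+1/T)$ and $1/\delta=O(T)$. Since $\theta\to\infty$ and $\theta/\kappa\to0$, Lemma 4.1 gives $h\ge1/(2T)$ for large $\kappa$. It also gives $\gamma\ge\exp(-2\operatorname{artanh}\bar s)$ with $\bar s=r(1+O(1/T))$. Moreover,
$$\frac{\theta'}{\delta h}=O(T^2\kappa^{1-c/2})\le L.$$
Thus (8) holds for the largest even $d$ with
$$4d\operatorname{artanh}\bar s<\log\frac{\delta L}{R(T+1)}.$$
This $d$ also has the form (9), and Proposition 4.4 completes the proof. ∎

**Counting bits.** The same exponent governs the number of bits per weight. Rescale the problem so that $F^\star=1$, and make the entries of $e_{N,d}$ orthonormal. By (1), a $\rho$-accurate matrix has $\|U\|_F^2\le2\rho$. By (2), rounding $U$ to a net of this ball with $e^{O(kq)}$ points increases $\rho$ by an arbitrarily small amount, with constants independent of $m$. So $O(q)$ bits per weight suffice. Part 2 of Proposition 4.4 gives the converse, since all the $g_Q$ have the same $F^\star$.

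## 6 A lower bound for scalar linear predictors

**Proposition 6.1.** *There is an absolute constant $c_2>0$ with the following property. Let $\kappa$ be sufficiently large and $L\ge\kappa^3$. For all large $m$, there is a finitely supported distribution of features and targets $(\phi,y)$, with $\mathbb E\phi\phi^\top\preceq LI$, such that every $2$-accurate map for*
$$g(w)=\tfrac12\,\mathbb E\,(y-\phi^\top w)_+^2$$
*has width at least $m^{c_2\log\kappa\log L}$.*

*Proof.* We reuse some letters from Section 4. Set $n=\lfloor T/100\rfloor$ and $t=\lfloor(\log L)/100\rfloor\ge n$. Let $\mathcal S=\{S\subseteq[t]:|S|>t/20\}$. For a sign vector $a$, write $a_S=\prod_{i\in S}a_i$.

*The data.* The variables are $x_j$ for $j\in[m]$, $\zeta_A$ for $A\in[m]^n$, and $z_{\tau,S}$ for $\tau=(A_1,\dots,A_t)\in([m]^n)^t$ and $S\in\mathcal S$. Put $x_j$ in group $j$ and all other variables in group 1. The weights are these variables, rescaled so that
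$$\|w\|^2=\operatorname{avg}x_j^2+\kappa^{-1}\big(\operatorname{avg}\zeta_A^2+\operatorname{avg}z_{\tau,S}^2\big).$$
Let $G=(3/2)^t3^{-t/10}$ and $B=G\log3\le2^t$. Consider three families of linear inequalities:
$$\operatorname{avg}x_j\ge\tfrac12,\tag{I}$$
$$1-a_{[n]}\zeta_A\le\sum_{i=1}^n\big(1-a_i(2x_{A(i)}-1)\big)\qquad\text{for all }A\text{ and }a\in\{\pm1\}^n,\tag{II}$$
$$\sum_{S\in\mathcal S}2^{-|S|}a_Sz_{\tau,S}\ge1-B\Big(\sum_{i=1}^t\frac{1-a_i\zeta_{A_i}}2-\frac t{10}\Big)\qquad\text{for all }\tau\text{ and }a\in\{\pm1\}^t.\tag{III}$$
To draw a data point, choose a family uniformly and then one of its inequalities uniformly. Multiply it by $L^{1/4}$ and write it as $\phi^\top w\ge y$.

By Cauchy–Schwarz, the linear parts in each family have mean square at most $10t^24^t\kappa\|w\|^2$ before this multiplication. Since $10t^24^t\kappa L^{1/2}\le L$ for large $\kappa$, we have $\mathbb E\phi\phi^\top\preceq LI$.

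*The optimal value.* Let $\chi_j=1$ if $\lambda_j\le\sqrt\kappa$ and $\chi_j=-1$ otherwise. These are independent uniform signs. Define $\chi_A=\prod_i\chi_{A(i)}$ and $\chi_{\tau,S}=\prod_{i\in S}\chi_{A_i}$. The assignment
$$x_j=(1+\chi_j)/2,\qquad\zeta_A=\chi_A,\qquad z_{\tau,S}=\chi_{\tau,S}$$
satisfies (II), because two sign vectors with different products differ in some coordinate.

To check (III), let $H$ be the number of indices $i$ with $a_i\ne\chi_{A_i}$. By convexity of $3^{-H}$,
$$\sum_{S\subseteq[t]}2^{-|S|}a_S\chi_{\tau,S}=(3/2)^t3^{-H}\ge G-B(H-t/10).$$
The entropy bound on binomial sums shows that at most $e^{0.2t}$ sets lie outside $\mathcal S$, whereas $G\ge e^{0.29t}$. So (III) holds for large $t$.

The expected squared violation of (I) is $O(1/m)$. With $M=\sqrt\kappa/T$, this assignment gives $2F^\star\le M+2+o(1)$. For large $\kappa$ and $m$, every $2$-accurate $v$ therefore satisfies
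$$2F(v)\le4M\le L^{1/6}.$$

*Forced correlations.* For such a map, the expected mean squared violation in each family is at most $3L^{-1/3}$. Suppose we select one sign vector $a$ for each $A$ or $\tau$, depending on $\lambda$. The selected inequalities then have expected mean violation at most
$$(3\cdot2^tL^{-1/3})^{1/2}\le\nu:=L^{-1/7}.$$
The same bound holds for (I).

Cauchy–Schwarz and $\mathbb E[\lambda_j^{-1}1_{\chi_j=-1}]\le1/(T\sqrt\kappa)$ give $\mathbb E\operatorname{avg}x_j1_{\chi_j=-1}\le2/T$. Combine this with (I) and the identity
$$1-\chi_j(2x_j-1)=1+\chi_j-2x_j+4x_j1_{\chi_j=-1}.$$
The left side then has expected average at most $8/T+2\nu$. Using (II) with $a_i=\chi_{A(i)}$,
$$\mathbb E\operatorname{avg}_A(1-\chi_A\zeta_A)\le n(8/T+2\nu)+\nu\le\tfrac15.$$
Using (III) with $a_i=\chi_{A_i}$,
$$\sum_{S\in\mathcal S}2^{-|S|}\,\mathbb E\operatorname{avg}_\tau\chi_{\tau,S}z_{\tau,S}\ge1-\nu\ge\tfrac12.$$
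Hence some $S\in\mathcal S$ has $\mathbb E\operatorname{avg}_\tau\chi_{\tau,S}z_{\tau,S}\ge2^{-t-1}$.

*The width.* By (1), $\mathbb E\operatorname{avg}_\tau z_{\tau,S}^2\le2^{t+2}\kappa M$, which does not depend on $m$. Discarding the $O(1/m)$ fraction of $\tau$ with a repeated index therefore changes the correlation by $o(1)$.

On the remaining coordinates, set $\Psi_\tau=m^{-nt/2}\chi_{\tau,S}$. Two coordinates are uncorrelated unless they are the same monomial. Each monomial occurs at most $(n|S|)!\,m^{nt-n|S|}$ times. Thus $\mathbb E\Psi\Psi^\top\preceq(n|S|)!\,m^{-n|S|}I$. Lemma 4.2, applied to $(m^{-nt/2}z_{\tau,S})_\tau$, shows that the width is $\Omega(m^{n|S|})$. Since $n|S|>nt/20$, the proposition follows. ∎

## 7 Discussion

**Scope.** The lower bounds are worst-case statements in which $m$ tends to infinity first. They rule out a constant memory overhead for smooth convex problems in general. They do not predict the overhead for the handful of penalties tuned in [1], and they concern the training objective rather than test performance.

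**Other loss weights.** Proposition 3.2 extends to objectives $g_0+\sum_j\lambda_jg_j$ with nonnegative convex terms, provided that $g_0+\sum_jg_j$ is $1$-strongly convex. Replace $L+\kappa$ by a smoothness constant valid for all $\lambda$, and measure the norm in (1) from the minimizer of $g_0+\sum_jg_j$. The rest of the proof is unchanged.

**Remaining questions.** We do not know whether scalar linear predictors attain the constant $1/4$, or what the exact exponent is for fixed $\kappa$.

## Broader Impact

This work is theoretical. Its guarantee is an average over penalties, so it does not replace validation of a model at the particular penalties chosen for deployment.
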